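# Group secret key agreement over erasure broadcast channels with an eavesdropper of unknown strength

Claude

*Autonomous unpublished manuscript*

## Abstract

A terminal broadcasts packets to $m-1$ trusted receivers, each of which misses a packet with probability $\delta$. An eavesdropper misses a packet with probability $\epsilon$, and all erasures are independent. With public discussion, the group secret key capacity is known to be $(1-\delta)\epsilon$ packets per transmission for every $m$. We ask what remains of this result when the protocol has to be run without knowing $\epsilon$. The terminals then produce one common string, of which a prefix of rate $R(\epsilon)$ must be secret for each $\epsilon$. All our results are for the limit of long packets.

Two terminals can reach capacity at every $\epsilon$ simultaneously. We show that three or more can reach it at no more than one positive $\epsilon$. We determine all achievable functions $R$ for three terminals. When $1/(1-\delta)$ is an integer, we also determine those achievable for every group size. In that case, for $\epsilon\in[\epsilon_0,\epsilon_1]$, the fraction of capacity that a large group can guarantee tends to $1/(1+\delta\ln(\epsilon_1/\epsilon_0))$. For all $m\ge3$ and $\delta$, we bound a weighted area under $R$ to within a factor of two. Our codes split packets into tensors, and in this measure they strictly outperform all protocols that take linear combinations of whole packets.

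**Keywords:** Multi-terminal key agreement, erasure channel, unknown eavesdropper, layered secrecy, array codes, submodular functions.

## I. Introduction

We study key generation by a group of $m$ terminals that share a wireless broadcast channel and a public channel, both overheard by a passive eavesdropper, Eve. Jafari Siavoshani, Mishra, Fragouli and Diggavi [1], extending [2], showed that the size of the group does not affect the key capacity of erasure channels or of nested linear deterministic channels. On the erasure channel the capacity is $(1-\delta)\epsilon$ packets per transmission. Here $\delta$ and $\epsilon$ are the erasure probabilities of a receiver and of Eve.

The terminals can measure $\delta$, but they have no way to measure $\epsilon$. For a pair this does little harm. They hash the packets that the receiver obtained, and for every $\epsilon$ a prefix of the output of rate $(1-\delta)\epsilon$ is secret. Their belief about Eve only determines how much of the output they use, and they can revise it later.

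A group must also reconcile the different packets that its members hold. In the protocol of [1], the sender first compresses the packets by a factor equal to the assumed $\epsilon$, and then publishes parities of the result. If the assumed value is too small, the compression discards secrecy. If it is too large, the parities reveal too much. Neither step can be undone.

We ask whether this early commitment is necessary, and what the best trade-off between strong and weak eavesdroppers is. The commitment turns out to be necessary as soon as there are three terminals, so the invariance to group size in [1] depends on knowing Eve's channel. The loss can be reduced by a code that compresses different sets of packets along different axes of a tensor. In two cases we prove that mixtures of such codes give the entire trade-off.

### A. Related Work

Key agreement by public discussion originates with Maurer [3] and Ahlswede and Csiszár [4]. General multi-terminal upper bounds appear in [5], [6]. These bounds concern one eavesdropper at a time. Since [1], [2] achieve $(1-\delta)\epsilon$ at each fixed $\epsilon$, no bound of that kind can detect a trade-off between two values of $\epsilon$. Erasure-based secrecy is developed further in [7], [8].

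Secrecy that degrades gradually with Eve's channel is the aim of the broadcast approach and of layered secrecy for wiretap channels [9], [10]. Our definition applies that idea to interactive group key agreement. Tyagi and Watanabe [11] treat a different kind of universality, in which the law of the terminals' own observations is unknown. In secure groupcast [12], one message is protected against a fixed list of receivers with known keys. To our knowledge, the trade-off studied here has not been considered before.

We borrow several tools:

- Sorting packets by who received them, and compressing each class with an MDS code, come from [1], [2]. The final hashing step is privacy amplification [13].
- Letting each block act on its own digit of an array index is familiar from storage codes [14].
- The converse uses Shearer's inequality [15] and the multilinear extension of a submodular function [16]. It differentiates an entropy in the erasure probability, as in EXIT analysis [17].
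- The bound for whole-packet codes rests on a concavity theorem of Dughmi, Roughgarden and Yan [18].

Our contributions, all for long packets and independent erasures, are the following.

- We characterize the trade-off for three terminals. We extend this to the deterministic channel of [1], for one-parameter families of eavesdroppers.
- We characterize the trade-off available to groups of every size when $\delta\in\{\frac12,\frac23,\frac34,\dots\}$.
- For all $m\ge3$ and $\delta$ we prove an area bound that is tight within a factor of two, and a version for whole-packet linear codes that is exactly tight. As the range of possible $\epsilon$ widens without limit, the best guaranteed fraction of capacity falls to that obtained by keeping only the packets that everyone received.

Section II defines the problem and Section III states the results. Sections IV and V give the upper and lower bounds. Section VI combines them for erasure channels, and Section VII treats deterministic channels. Section VIII lists open questions.

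## II. Notation and Problem Statement

We write $[i:j]=\{i,\dots,j\}$, $x^+=\max(x,0)$ and $X_E=(X_t)_{t\in E}$. Entropies and $\log$ are in base two, and $\ln$ is the natural logarithm. A binomial random variable is denoted by $\mathrm{Bin}(b,x)$.

### A. Problem Statement

Terminal $0$, Alice, broadcasts packets $X_1,\dots,X_n\in\mathbb F_q^L$, each of $\ell=L\log q$ bits. Each of the $k=m-1$ receivers misses each packet with probability $\delta\in(0,1)$. Eve misses each packet with probability $\epsilon\in[0,1]$. All erasures are independent of each other and of the terminals' randomness.

Receiver $j$ observes $Y_j$ and Eve observes $Z_\epsilon$. Each observation includes the positions of its own erasures. We write $S$ for the $kn$ erasure indicators of the receivers.

Protocols are those of [1, Definition 1]. Terminal $j$ has independent finite-valued private randomness $Q_j$. Each packet is a function of $Q_0$ and the earlier public messages. After each packet the terminals may exchange any finite number of public messages, each a function of what its sender knows. The whole transcript is $D$. At the end, terminal $j$ computes a string $K_j\in\mathbb F_q^{nL}$. We put $K=K_0$ and write $K^r$ for its first $r$ symbols.

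**Definition 1.** A nondecreasing function $R:[0,1]\to[0,1]$ is an *achievable secrecy profile* if, for every $\eta\in(0,1)$, all large $L$, and then all large $n$, some protocol satisfies both of the following:

1. $\mathbb P[K_j\ne K]\le\eta$ for all $j$.
2. For every $\epsilon$ with $r=\lfloor nL(R(\epsilon)-\eta)\rfloor>0$,
$$H(K^r\mid Z_\epsilon,D)\ge r\log q-\eta .$$

The set of achievable profiles is $\mathcal R_m$, and $\mathcal R_\infty=\bigcap_m\mathcal R_m$.

The protocol may depend on the function $R$, but not on the actual value of $\epsilon$. Alice can simulate an additional receiver, so $\mathcal R_{m+1}\subseteq\mathcal R_m$. By [1], every achievable profile satisfies $R(\epsilon)\le(1-\delta)\epsilon$.

**Definition 2.** Identify packets with elements of $\mathbb F_{q^L}$. A protocol is *scalar-linear* if the packets are independent and uniform, and the transcript consists of $S$, an independent random seed, and $\mathbf M(X_1,\dots,X_n)^{\mathsf T}$. Here $\mathbf M$ is a matrix over $\mathbb F_{q^L}$ determined by $S$ and the seed. The keys may be computed in any way.

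The erasure protocol of [1], [2] is of this type.

### B. Deterministic Broadcast Channel

In a basis adapted to the nested kernels of [1], a packet of the deterministic channel consists of $s$ layers. A receiver in state $i\in[0:s]$ obtains the first $i$ layers. We let layer $i$ have length $\omega_iL$, with $\omega_i$ fixed as $L$ grows. States are independent over time and across receivers and Eve. A receiver misses layer $i$ with probability $\theta_i$.

With probability $1-\epsilon$, Eve obtains the whole packet. Otherwise her state is drawn from a fixed known law, under which she misses layer $i$ with probability $\pi_i$. Taking $\pi_i=\theta_i$ and $\epsilon=1$ gives the model of [1]. Definition 1 applies unchanged. Only Theorem 5 uses this channel.

## III. Main Results

The probability that exactly $d$ receivers miss a given packet is
$$p_d=\binom kd\delta^d(1-\delta)^{k-d}.$$
For $\alpha\in(0,1]$, real $\gamma>1$ and integers $1\le a<b$, put $x=\min(\epsilon/\alpha,1)$ and define
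$$
\varphi_\gamma(\epsilon;\alpha)=\frac{\alpha}{\gamma}x^\gamma,\qquad
\rho_{a,b}(\epsilon;\alpha)=\frac\alpha b\,\mathbb E\big[(\mathrm{Bin}(b,x)-a)^+\big],\qquad
\sigma_{a,b}(\epsilon;\alpha)=\alpha\Big(x-\frac ab\Big)^+ .
$$
The parameter $\alpha$ is the value of $\epsilon$ for which a code is designed. Note that $\rho_{b-1,b}=\varphi_b$. All three functions are at most $\alpha$, so they extend continuously by $0$ to $\alpha=0$.

Throughout, $\nu$ denotes a probability measure on $(0,1]$. Writing $\nu$ in place of $\alpha$ means averaging over $\alpha\sim\nu$.

**Theorem 1.** A profile $R$ belongs to $\mathcal R_3$ if and only if, for some $\nu$ and all $\epsilon$,
$$
R(\epsilon)\le(1-\delta)^2\epsilon+\delta(1-\delta)\int\frac{\min(\epsilon,\alpha)^2}{\alpha}\,\nu(d\alpha). \tag{1}
$$
Consequently, for every $m\ge3$, a profile in $\mathcal R_m$ equals the capacity $(1-\delta)\epsilon$ at no more than one $\epsilon>0$.

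**Theorem 2.** Let $\gamma=1/(1-\delta)$. Every $R\in\mathcal R_\infty$ satisfies, for some $\nu$ and all $\epsilon$,
$$
R(\epsilon)\le\varphi_\gamma(\epsilon;\nu). \tag{2}
$$
If $\delta=a/b$, then $\rho_{a,b}(\cdot\,;\nu)\in\mathcal R_\infty$ for every $\nu$. In particular, when $\gamma$ is an integer, (2) characterizes $\mathcal R_\infty$.

The packets that everyone receives need no reconciliation, and they give the profile $p_0\epsilon$. The next result limits the total gain over this baseline. Define
$$
\mathcal A(R)=\int_0^1\big(R(\epsilon)-p_0\epsilon\big)^+\frac{d\epsilon}{\epsilon^2},
\qquad
\Lambda=\sum_{d=1}^{k-1}p_d\ln\frac kd .
$$

**Theorem 3.** Let $m\ge3$. The supremum of $\mathcal A(R)$ over profiles achievable by scalar-linear protocols is exactly $\Lambda$. For general protocols,
$$
\Lambda<\sum_{d=1}^{k-1}p_d\sum_{i=d}^{k-1}\frac1i\ \le\ \sup_{R\in\mathcal R_m}\mathcal A(R)\ \le\ 2\Lambda .
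$$
For $m=3$ the supremum is $\Lambda/\ln2$.

Suppose now that the terminals know only that $\epsilon\in[\epsilon_0,\epsilon_1]$, where $0<\epsilon_0<\epsilon_1\le1$. Put $\lambda=\ln(\epsilon_1/\epsilon_0)$. The fraction of capacity that they can guarantee is
$$
c_m=\sup_{R\in\mathcal R_m}\ \inf_{\epsilon\in[\epsilon_0,\epsilon_1]}\frac{R(\epsilon)}{(1-\delta)\epsilon}.
$$

**Theorem 4.** We have
$$
c_2=1,\qquad c_3=1-\delta+\frac{\delta}{1+\lambda/2},\qquad \lim_{m\to\infty}c_m\le\frac1{1+\delta\lambda}.
$$
The last bound is an equality when $1/(1-\delta)$ is an integer. For every $m\ge3$,
$$
\sum_{d=1}^{k-1}\frac{p_d\ln(k/d)}{\lambda+1+\ln(k/d)}\ \le\ (1-\delta)c_m-p_0\ \le\ \frac{2\Lambda}{\lambda}. \tag{3}
$$
Hence $c_m=(1-\delta)^{m-2}+\Theta(1/\lambda)$ as $\lambda\to\infty$ with $m\ge 3$ and $\delta$ fixed.

**Theorem 5.** For three terminals on the deterministic channel of Section II-B, a profile $R$ is achievable if and only if, for some $\nu$ and all $\epsilon$,
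$$
R(\epsilon)\le\epsilon\sum_{i=1}^s\omega_i\pi_i(1-\theta_i)^2+\sum_{i=1}^s\omega_i\pi_i\theta_i(1-\theta_i)\int\frac{\min(\epsilon,\alpha)^2}{\alpha}\,\nu(d\alpha).
$$

## IV. Upper Bounds for the Secrecy Profile

Let $m\ge3$. Fix $R\in\mathcal R_m$ and a protocol as in Definition 1. The protocol may be interactive, and its inputs may be adaptive.

We write $H_S$ for entropy conditioned on a given value of $S$ and divided by $\ell$. Quantities defined through $H_S$ are functions of that value. Let $f_j=H_S(K\mid Y_j,D)$ and $f=\frac1k\sum_jf_j$.

**Lemma 1.** $\mathbb E[f_j]\le1+\eta n$ for every receiver $j$.

The proof is in the Appendix.

### A. Two Submodular Functions

Fix a threshold $d\in[1:k-1]$, and let $p_{<d}=p_0+\dots+p_{d-1}$. Given $S$, let $d_t$ be the number of receivers that missed packet $t$, and put
$$
\Gamma=\{t:d_t<d\},\qquad\Omega=\{t:d\le d_t\le k-1\},\qquad U=(D,X_\Gamma).
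$$
For $E\subseteq\Omega$ define
$$
A(E)=|E|-H_S(X_E\mid X_{\Omega\setminus E},U,K),\qquad
B(E)=|E|-H_S(X_E\mid X_{\Omega\setminus E},U).
$$
Let $E_x$ contain each element of $\Omega$ independently with probability $x$. With $S$ still fixed, put $\bar A(x)=\mathbb E[A(E_x)]$ and $\bar B(x)=\mathbb E[B(E_x)]$.

**Lemma 2.**

(i) $A$ and $B$ vanish at $\varnothing$ and are submodular. Adding one element increases each of them by an amount in $[0,1]$.

(ii) $A\ge B$. If receiver $j$ missed every packet in $E$, then $A(E)\le B(E)+f_j$.

(iii) With $\eta'=2\eta+k/\ell+3/n$ and the expectation taken over $S$,
$$
R(\epsilon)\le p_{<d}\,\epsilon+\frac1n\mathbb E\big[\bar A(\epsilon)-\bar B(\epsilon)\big]+\eta'\qquad\text{for all }\epsilon .
$$

*Proof.* For $t\notin E$, the chain rule gives
$$
B(E\cup\{t\})-B(E)=1-H_S(X_t\mid X_{\Omega\setminus(E\cup\{t\})},U).
$$
This lies in $[0,1]$ and does not increase as $E$ grows. The same argument applies to $A$, which proves (i).

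By the symmetry of mutual information,
$$
A(E)-B(E)=H_S(K\mid X_{\Omega\setminus E},U)-H_S(K\mid X_\Omega,U)\ge0. \tag{4}
$$
If receiver $j$ missed all of $E$, then $(X_{\Omega\setminus E},U)$ determines $(Y_j,D)$. The first entropy in (4) is then at most $f_j$, which proves (ii). For the same reason, the second entropy is always at most $f_1$.

For (iii), Definition 1 gives $H(K\mid Z_\epsilon,D)/\ell\ge n(R(\epsilon)-\eta)-2$. On the other hand,
$$
H(K\mid Z_\epsilon,D)\le H(S)+H(X_\Gamma\mid Z_\epsilon,S)+H(K\mid Z_\epsilon,U,S).
$$
The first two terms are at most $kn$ and $n\ell\,p_{<d}\,\epsilon$. Given $S$, the subset of $\Omega$ that Eve misses is distributed as $E_\epsilon$, and it is independent of the packets, $D$ and $K$. By (4), the third term is therefore at most $\ell\,\mathbb E[\bar A(\epsilon)-\bar B(\epsilon)+f_1]$. Lemma 1 completes the proof. ∎

### B. A Pointwise Bound

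**Proposition 1.** Let $R\in\mathcal R_m$, $d\in[1:k-1]$ and $\gamma=k/(k-d)$. There is a $\nu$ such that, for all $\epsilon$,
$$
R(\epsilon)\le p_{<d}\,\epsilon+(p_d+\dots+p_{k-1})\,\varphi_\gamma(\epsilon;\nu).
$$

*Proof.* Fix $S$. Assign each $t\in\Omega$ to exactly $d$ of the receivers that missed it, and let $\Omega_j$ be the set assigned to receiver $j$. For every $E\subseteq\Omega$,
$$
\begin{aligned}
d\,A(E)&\overset{(a)}\le\sum_jA(E\cap\Omega_j)\\
&\overset{(b)}\le\sum_jB(E\cap\Omega_j)+kf\\
&\overset{(c)}\le kB(E)-(k-d)\sum_{t\in E}\big[B(E)-B(E\setminus\{t\})\big]+kf .
\end{aligned} \tag{5}
$$
Step (a) is Shearer's inequality: expand each term by the chain rule in a common order and use submodularity. Step (b) is Lemma 2(ii). For (c), remove the elements of $E\setminus\Omega_j$ from $E$ one at a time. By submodularity, removing $t$ lowers $B$ by at least $B(E)-B(E\setminus\{t\})$. Each $t\in E$ is removed for exactly $k-d$ values of $j$.

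Differentiating the polynomial $\bar B$ gives
$$
\bar B'(x)=\sum_{t\in\Omega}\mathbb E\big[B(E_x\cup\{t\})-B(E_x\setminus\{t\})\big]. \tag{6}
$$
So for $E=E_x$, the last sum in (5) has mean $x\bar B'(x)$. Taking means in (5) and dividing by $k-d$, we get
$$
(\gamma-1)\bar A(x)\le\gamma\big(\bar B(x)+f\big)-x\bar B'(x),\qquad 0\le x\le1. \tag{7}
$$
Extend $\bar A$ and $\bar B$ as constants to $x>1$. Since $\bar B'(1)\ge0$, (7) remains true there. Multiplied by $x^{-\gamma-1}$, its right side is the derivative of $-x^{-\gamma}(\bar B(x)+f)$. Integrating from $\epsilon>0$ to infinity yields
$$
\bar B(\epsilon)+f\ge(\gamma-1)\epsilon^\gamma\int_\epsilon^\infty\bar A(x)\,x^{-\gamma-1}dx. \tag{8}
$$

Formula (6) also holds for $A$. Together with Lemma 2(i), it shows that $\bar A'$ is nonincreasing, with values in $[0,|\Omega|]$. Hence
$$
\bar A(x)=\int\min(x,\alpha)\,\mu(d\alpha),\qquad x\ge0,
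$$
where $\mu$ has density $-\bar A''$ on $(0,1)$ and an atom of mass $\bar A'(1)$ at $1$. Its total mass is $\bar A'(0)\le|\Omega|$. Direct integration, separately for $\epsilon\le\alpha$ and $\epsilon\ge\alpha$, gives
$$
\min(\epsilon,\alpha)-(\gamma-1)\epsilon^\gamma\int_\epsilon^\infty\min(x,\alpha)\,x^{-\gamma-1}dx=\varphi_\gamma(\epsilon;\alpha).
$$
Thus (8) reads
$$
\bar A(\epsilon)-\bar B(\epsilon)\le\int\varphi_\gamma(\epsilon;\alpha)\,\mu(d\alpha)+f,
$$
and this also holds at $\epsilon=0$.

Insert this in Lemma 2(iii) and use Lemma 1. The measure $\mathbb E[\mu]/n$ does not depend on $\epsilon$, and its mass is at most $p_d+\dots+p_{k-1}$. Let $\eta\to0$ and $L,n\to\infty$ along a sequence on which these measures converge weakly on $[0,1]$. Finally, move any atom at $0$ to $\alpha=1$, and add any missing mass there. This can only increase the bound. ∎

### C. An Area Bound

Proposition 1 treats every packet in $\Omega$ as if exactly $d$ receivers had missed it. The next bound uses the actual numbers $d_t$.

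For $v\in[0,\infty)^\Omega$, let $E(v)$ contain each $t$ independently with probability $1-e^{-v_t}$. Put $\hat A(v)=\mathbb E[A(E(v))]$ and $\hat B(v)=\mathbb E[B(E(v))]$. For scalar-linear protocols we use the following result.

**Lemma 3** ([18, Claims 4.5 and 4.6]). If $B$ is a nonnegative linear combination of matroid rank functions, then $\hat B$ is concave.

**Proposition 2.** Every $R\in\mathcal R_m$ has $\mathcal A(R)\le2\Lambda$. If $R$ is achievable by scalar-linear protocols, then $\mathcal A(R)\le\Lambda$.

*Proof.* Take $d=1$, fix $S$, and fix $0<u_0<u_1<\infty$. Define
$$
\Phi_A(v)=\int_{u_0}^{u_1}\hat A(uv)\frac{du}{u^2},\qquad\Phi_B(v)=\int_{u_0}^{u_1}\hat B(uv)\frac{du}{u^2}.
$$
Put $\kappa_t=k/d_t$ and $W=\sum_{t\in\Omega}\ln\kappa_t$, so that $\mathbb E[W]=n\Lambda$. Let $v^j_t=\kappa_t$ if receiver $j$ missed $t$, and $v^j_t=0$ otherwise. The average of $v^1,\dots,v^k$ is the all-one vector $\mathbf 1$. By Lemma 2(ii),
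$$
\Phi_A(v^j)\le\Phi_B(v^j)+f_j/u_0. \tag{9}
$$

*A lower bound for $\Phi_A$.* Order $\Omega$ so that $\kappa_t$ is nondecreasing. Expand $A(E)$ into the increments of its elements in this order. Let $g_t(u)$ be the expected contribution of $t$ when $E=E(u\mathbf 1)$. Then $0\le g_t(u)\le u$ and $\sum_tg_t(u)=\hat A(u\mathbf 1)$.

Now let $E=E(uv^j)$, and suppose that $j$ missed $t$. Then $t$ is present with probability $1-e^{-u\kappa_t}$, and each earlier element is present with at most that probability. By submodularity, $t$ contributes at least $g_t(u\kappa_t)$. A fraction $1/\kappa_t$ of the receivers missed $t$, so
$$
\frac1k\sum_j\Phi_A(v^j)\ge\sum_t\int_{u_0}^{u_1}\frac{g_t(u\kappa_t)}{\kappa_tu^2}du
=\sum_t\int_{\kappa_tu_0}^{\kappa_tu_1}\frac{g_t(u)}{u^2}du\ge\Phi_A(\mathbf 1)-W. \tag{10}
$$
The last step uses $\int_{u_0}^{\kappa_tu_0}g_t(u)u^{-2}du\le\ln\kappa_t$.

*An upper bound for $\Phi_B$.* We have
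$$
\partial_t\hat B(v)=\mathbb E\big[B(E(v)\cup\{t\})-B(E(v))\big].
$$
By Lemma 2(i), this lies in $[0,1]$ and is nonincreasing in every coordinate of $v$. Therefore the symmetric matrix
$$
J=-\nabla^2\Phi_B(v)=-\int_{u_0}^{u_1}(\nabla^2\hat B)(uv)\,du
$$
has nonnegative entries, and
$$
\sum_{t'}J_{tt'}v_{t'}=\partial_t\hat B(u_0v)-\partial_t\hat B(u_1v)\le1 .
$$
For strictly positive $v$ and any vector $z$, it follows that
$$
-z^{\mathsf T}Jz\le\sum_{t,t'}J_{tt'}\frac{v_tv_{t'}}2\Big(\frac{z_t^2}{v_t^2}+\frac{z_{t'}^2}{v_{t'}^2}\Big)\le\sum_t\frac{z_t^2}{v_t}.
$$
So $\Phi_B(v)-\sum_tv_t\ln v_t$ is concave on the open orthant, and by continuity on the closed one. Jensen's inequality gives
$$
\frac1k\sum_j\Phi_B(v^j)\le\Phi_B(\mathbf 1)+W. \tag{11}
$$

*Conclusion.* Inequalities (9)–(11) give $\Phi_A(\mathbf 1)-\Phi_B(\mathbf 1)\le2W+f/u_0$. Put $\epsilon=1-e^{-u}$, so that $\hat A(u\mathbf 1)-\hat B(u\mathbf 1)=\bar A(\epsilon)-\bar B(\epsilon)\ge0$. Average over $S$ and apply Lemmas 1 and 2(iii). Let $\eta\to0$ and $L,n\to\infty$, and afterwards let $u_0\to0$ and $u_1\to\infty$. We obtain
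$$
\int_0^\infty\big(R(\epsilon)-p_0\epsilon\big)^+\frac{du}{u^2}\le2\Lambda .
$$
The first claim follows because $d\epsilon/\epsilon^2=du/(2\sinh(u/2))^2\le du/u^2$.

For a scalar-linear protocol, let $O$ be the set of packets that no receiver obtained. Let $\mathbf M_E$ consist of the columns of $\mathbf M$ indexed by $E$. Then $B(E)$ is the average over the seed of
$$
\operatorname{rank}\mathbf M_{E\cup O}-\operatorname{rank}\mathbf M_O,
$$
which is a matroid rank function. By Lemma 3, $\Phi_B$ itself is concave. So (11) holds without the term $W$, and $2\Lambda$ becomes $\Lambda$. ∎

## V. Lower Bounds for the Secrecy Profile

Alice sends independent uniform packets, and the receivers announce $S$. She then arranges the packets into batches. An *$(a,b)$-batch* consists of $b$ blocks of $N$ packets each, such that every receiver holds at least $b-a$ complete blocks.

### A. Reconciling One Batch

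Let $h\le N$, and let $\mathbb F$ be a field with at least $\max(N,b)$ elements. Choose an $h\times N$ matrix $\mathbf G$ in which any $h$ columns are independent. Choose an $a\times b$ matrix $\mathbf P$ in which any $a$ columns are independent. Vandermonde matrices suffice.

Suppose that a packet consists of $h^{b-1}$ symbols of $\mathbb F$. Regard block $i$ as a tensor
$$
x_i\in\mathbb F^h\otimes\dots\otimes\mathbb F^N\otimes\dots\otimes\mathbb F^h,
$$
with $b$ factors and $\mathbb F^N$ in position $i$. Its $N$ slices along axis $i$ are its $N$ packets. The *tensor code* has three steps.

1. Alice applies $\mathbf G$ along axis $i$ of $x_i$, obtaining $y_i\in(\mathbb F^h)^{\otimes b}$.
2. She publishes the $a$ tensors $\sum_i\mathbf P_{li}\,y_i$, for $l\in[1:a]$.
3. Each receiver computes at least $b-a$ of the $y_i$ directly, and solves for the others.

The tuple $y=(y_1,\dots,y_b)$ is the *raw key* of the batch.

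**Lemma 4.** Suppose that Eve misses $e_i$ packets of block $i$, and put $w_i=\min(e_i,h)$. Given her packets and the published tensors, $y$ is uniform on an affine space of dimension
$$
h^b\,\mathbb E\big[(\xi_1+\dots+\xi_b-a)^+\big],
$$
where the $\xi_i$ are independent Bernoulli variables with means $w_i/h$.

*Proof.* Let $W_i\subseteq\mathbb F^h$ be spanned by the columns of $\mathbf G$ at the positions that Eve missed in block $i$. Its dimension is $w_i$. Given her packets, the $y_i$ are independent, and $y_i$ is uniform on a coset of
$$
V_i=\mathbb F^h\otimes\dots\otimes W_i\otimes\dots\otimes\mathbb F^h .
$$
Given also the published tensors, $y$ is uniform on a coset of
$$
\Big\{(v_1,\dots,v_b)\in V_1\times\dots\times V_b:\ \sum_i\mathbf P_{li}v_i=0\text{ for all }l\Big\}.
$$
In factor $i$, choose a basis whose first $w_i$ vectors span $W_i$. Index the product basis by $u\in[1:h]^b$. In this single basis, every $V_i$ is a coordinate subspace, supported on $\{u:u_i\le w_i\}$.

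The equations separate over $u$. At $u$ there are $t(u)=|\{i:u_i\le w_i\}|$ unknowns, and the equations have rank $\min(t(u),a)$. The dimension is therefore $\sum_u(t(u)-a)^+$, as claimed. ∎

**Remark 1.** For $(a,b)=(1,2)$, the $y_i$ are square matrices and Alice publishes their sum. Eve is uncertain about $y_1$ within $W_1\otimes\mathbb F^h$, and about $y_2$ within $\mathbb F^h\otimes W_2$. These spaces meet in $W_1\otimes W_2$, so the sum leaves $w_1w_2$ dimensions hidden even when $w_1$ and $w_2$ are small. Two subspaces of the same dimensions in general position would meet only if $w_1+w_2>h$.

We also need a *scalar code*, which is the method of [1], [2] applied to one batch. Work over $\mathbb F_{q^L}$ and compress block $i$ to $h$ packets $y_i=\mathbf Gx_i$. Alice publishes the image of $y$ under an $ah\times bh$ matrix. We require this matrix to have rank $\min(ah,\sum_iw_i)$ on every space $W_1\times\dots\times W_b$ that an erasure pattern can produce.

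There are at most $2^{bN}$ such spaces. Each requirement holds off the zero set of a nonzero polynomial of degree at most $ah$ in the matrix entries. A suitable matrix therefore exists for all large $L$. Patterns that erase $a$ whole blocks are included, so every receiver recovers $y$. For Eve, $y$ is uniform on an affine space of dimension $(\sum_iw_i-ah)^+$ packets.

Now take $N=\lceil h/\alpha\rceil$ and let $h\to\infty$. The $e_i$ are independent $\mathrm{Bin}(N,\epsilon)$ variables, so $w_i/h\to\min(\epsilon/\alpha,1)$ in probability. The expected hidden dimension, divided by the size of the batch, tends to
$$
\rho_{a,b}(\epsilon;\alpha)\ \text{ for the tensor code},\qquad\sigma_{a,b}(\epsilon;\alpha)\ \text{ for the scalar code}. \tag{12}
$$

### B. The Complete Protocol

**Proposition 3.** Let $m\ge2$.

(i) If $\delta=a/b$, then $\rho_{a,b}(\cdot\,;\nu)\in\mathcal R_m$ for every $\nu$.

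(ii) For all $\nu_1,\dots,\nu_{k-1}$, the profile $p_0\epsilon+\sum_{d=1}^{k-1}p_d\,\rho_{d,k}(\epsilon;\nu_d)$ belongs to $\mathcal R_m$.

(iii) With $\sigma$ in place of $\rho$, both profiles are achievable by scalar-linear protocols.

*Proof.* Let $F$ be the target profile. It is continuous and nondecreasing. By uniform approximation, we may assume that the measures have finite support.

*Forming batches.* Call the set of receivers that missed a packet its *pattern*. We use random tuples $(T_1,\dots,T_b)$ of patterns in which every receiver appears exactly $a$ times.

For (i), each receiver independently chooses a uniform $a$-subset of $[1:b]$, and $T_i$ is the set of receivers that chose $i$. Each $T_i$ then has the law of a packet's pattern. Give this construction weight $\beta=1$.

For (ii), use one construction for each $d\in[1:k-1]$, with $(a,b)=(d,k)$ and weight $\beta=p_d$. Take a uniform $d$-subset of the receivers, and let $T_1,\dots,T_k$ be its cyclic shifts. Each $T_i$ is a uniform $d$-subset.

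Fix a small $\zeta>0$. For each construction, each $\alpha$ in the support of its measure $\nu$, and each value $\tau$ of its tuple, form
$$
\big\lfloor(1-\zeta)\,n\beta\,\nu(\{\alpha\})\,\mathbb P[\tau]/(bN)\big\rfloor
$$
batches whose $i$th block consists of packets with pattern $\tau_i$. All batches are disjoint. In (ii), also put $\lfloor(1-\zeta)np_0\rfloor$ packets with empty pattern directly into the raw key.

The demand for each pattern is at most $1-\zeta$ times its expected supply. The packets therefore suffice, except with probability exponentially small in $n$. If they do not, all terminals output the zero string.

*Reconciliation.* For the tensor code, cut each packet into segments of $h^{b-1}$ symbols of a fixed extension of $\mathbb F_q$, and code each segment position separately. This discards a number of symbols that is bounded independently of $L$. Concatenate the raw keys of all batches. Every terminal knows the result.

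Given Eve's view, this string is uniform on an affine space over $\mathbb F_q$, of dimension $\Delta$ say. Given $S$, the dimension $\Delta$ is a sum of independent terms, each bounded independently of $n$.

Choose a finite grid in $[0,1]$, containing $0$ and $1$, such that $F$ changes by at most $\eta/2$ between consecutive points. Take $\zeta$ small, $h$ large, and then $L$ large. By (12) and Hoeffding's inequality, at each grid point
$$
\Delta\ge nL\big(F(\epsilon)-\eta/4\big),
$$
except with probability exponentially small in $n$.

*Privacy amplification.* Alice publishes a uniform matrix over $\mathbb F_q$ with $nL$ rows, and $K$ is its product with the raw key. The first $r$ rows map a given $\Delta$-dimensional space onto $\mathbb F_q^r$, except with probability at most $q^{r-\Delta}$. When they do, $K^r$ is exactly uniform given Eve's view.

At each grid point, with $r=\lfloor nL(F(\epsilon)-\eta/2)\rfloor^+$, it follows that $r\log q-H(K^r\mid Z_\epsilon,D)\to0$. This deficit does not increase when $r$ decreases. By data processing, it does not increase when $\epsilon$ increases either. Hence Definition 1 holds at every $\epsilon$. ∎

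## VI. Secrecy Profiles over Erasure Broadcast Channels

### A. Matching the Bounds

*Proof of Theorem 1.* For $k=2$ we have $p_0=(1-\delta)^2$ and $p_1=2\delta(1-\delta)$. Moreover,
$$
\rho_{1,2}(\epsilon;\alpha)=\varphi_2(\epsilon;\alpha)=\frac{\min(\epsilon,\alpha)^2}{2\alpha}.
$$
So Proposition 1 with $d=1$ gives necessity of (1), and Proposition 3(ii) gives sufficiency.

For $\epsilon>0$ we have $\min(\epsilon,\alpha)^2/\alpha\le\epsilon$, with equality only at $\alpha=\epsilon$. Reaching capacity at $\epsilon$ therefore forces $\nu$ to be the point mass at $\epsilon$. Since $\mathcal R_m\subseteq\mathcal R_3$, the last claim follows. ∎

*Proof of Theorem 2.* For large $k$, apply Proposition 1 with $d=\lfloor\delta k-k^{2/3}\rfloor$. As $k\to\infty$, we have $p_{<d}\to0$ and $k/(k-d)\to1/(1-\delta)$. Take a weakly convergent subsequence of the resulting measures on $[0,1]$, and move any atom at $0$ to $1$. The joint continuity of $\varphi_\gamma(\epsilon;\alpha)$ in $(\gamma,\alpha)$ gives (2).

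Achievability is Proposition 3(i). When $\gamma=b$ is an integer, $\delta=(b-1)/b$ and $\rho_{b-1,b}=\varphi_b$, so the bounds coincide. ∎

*Proof of Theorem 3.* The upper bounds are Proposition 2. For the lower bounds, we compute
$$
\int_0^1\frac{\sigma_{a,b}(\epsilon;\alpha)}{\epsilon^2}d\epsilon=\ln\frac ba-\alpha\Big(1-\frac ab\Big),\qquad
\int_0^1\frac{\rho_{a,b}(\epsilon;\alpha)}{\epsilon^2}d\epsilon=\sum_{i=a}^{b-1}\frac1i-\alpha\Big(1-\frac ab\Big). \tag{13}
$$
Both follow by integration by parts. For the second, $\partial_\epsilon\rho_{a,b}=\mathbb P[\mathrm{Bin}(b-1,\epsilon/\alpha)\ge a]$ when $\epsilon<\alpha$, and the beta integral gives
$$
\int_0^1\mathbb P[\mathrm{Bin}(b-1,x)=i]\,\frac{dx}x=\frac1i .
$$
Now use Proposition 3(ii) and (iii) with point masses at $\alpha$, and let $\alpha\to0$. The strict inequality holds because $\sum_{i=d}^{k-1}1/i>\ln(k/d)$. For $m=3$, Theorem 1 and (13) show that the supremum is $p_1=\Lambda/\ln2$. ∎

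**Remark 2.** Among three-terminal profiles that reach capacity at $\alpha$, there is a pointwise largest one. By (13), its area is $p_1(1-\alpha/2)$. Hence scalar-linear protocols cannot achieve it when $\alpha<2-2\ln2\approx0.61$.

### B. Choosing the Mixture

**Lemma 5.** For $\gamma>1$,
$$
\max_\nu\ \min_{\epsilon\in[\epsilon_0,\epsilon_1]}\frac{\gamma\,\varphi_\gamma(\epsilon;\nu)}{\epsilon}=\frac1{1+(1-1/\gamma)\lambda}.
$$

The proof, which gives an optimal $\nu$ explicitly, is in the Appendix.

*Proof of Theorem 4.* Proposition 3(ii) with $k=1$ gives $c_2=1$. Theorem 1 and Lemma 5 with $\gamma=2$ give $c_3$.

By Proposition 1 and Lemma 5,
$$
(1-\delta)c_m\le p_{<d}+\frac{1-d/k}{1+(d/k)\lambda}.
$$
Choosing $d$ as in the proof of Theorem 2 gives the bound on $\lim c_m$. When $1/(1-\delta)$ is an integer, Theorem 2 and Lemma 5 show that $c_m\ge1/(1+\delta\lambda)$ for every $m$.

If $R(\epsilon)\ge c(1-\delta)\epsilon$ on $[\epsilon_0,\epsilon_1]$, then $\mathcal A(R)\ge(c(1-\delta)-p_0)\lambda$. Proposition 2 now gives the upper bound in (3).

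For the lower bound, fix $d$ and put $\tau=d/k$. Take a unit atom at $\epsilon_0$ together with the density $1/\alpha$ on $[\epsilon_0,\epsilon_1/\tau]$. This measure has mass $\lambda+1+\ln(1/\tau)$. For $\epsilon\in[\epsilon_0,\epsilon_1]$, the integral of $(\min(\epsilon,\alpha)-\tau\alpha)^+$ against it is
$$
(1-\tau)\epsilon_0+(1-\tau)(\epsilon-\epsilon_0)+\int_\epsilon^{\epsilon/\tau}(\epsilon-\tau\alpha)\frac{d\alpha}\alpha=\epsilon\ln\frac1\tau .
$$
Moving the mass at $\alpha>1$ to $\alpha=1$ does not decrease the integrand. Normalize to obtain $\nu_d$, and apply Proposition 3(iii). ∎

### C. Numerical Examples

**Example 1.** Let $\delta=1/2$, and suppose that a group designs for $\epsilon=1/2$. The scalar and tensor codes with $(a,b)=(1,2)$ both give the capacity $1/4$ there. If Eve in fact misses only a quarter of the packets, the scalar code leaves rate $0$ and the tensor code leaves rate $1/16$. By Theorem 2, no profile in $\mathcal R_\infty$ that reaches capacity at $1/2$ leaves more. Had the group known that $\epsilon=1/4$, it would have obtained $1/8$.

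**Example 2.** Let $\delta=1/2$ and $\epsilon\in[0.05,0.5]$. The guaranteed fraction of capacity is $1$ for two terminals and about $0.73$ for three. It decreases to about $0.46$ as the group grows.

## VII. Secrecy Profiles over Deterministic Broadcast Channels

This section proves Theorem 5.

### A. Upper Bound

For every time $t$, draw a state $\Pi_t$ from Eve's fixed law. She is in state $\Pi_t$ on a random set of times of density $\epsilon$, and in state $s$ elsewhere. Let $S$ now consist of both receivers' states and all the $\Pi_t$. Revealing $S$ and this set of times to Eve costs $O(1)$ bits per transmission, which is negligible as $L\to\infty$. Lemma 1 is unchanged.

Let $s_t^-\le s_t^+$ be the two receivers' states at time $t$. We make three substitutions in Section IV.

- Remove the layers above $s_t^+$ from Eve's view.
- Let $U$ consist of $D$ and all remaining layers $i\le\max(s_t^-,\Pi_t)$.
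- Replace $X_t$ by its layers $i$ with $\max(s_t^-,\Pi_t)<i\le s_t^+$. Let $\beta_t$ be their total length divided by $L$, and replace $|E|$ by $\sum_{t\in E}\beta_t$ in the definitions of $A$ and $B$.

Let $\Omega_j$ be the set of times at which receiver $j$ has the strictly lower state, and let $\Omega=\Omega_1\cup\Omega_2$.

Lemma 2(i) holds with the increments of $t$ in $[0,\beta_t]$. Lemma 2(ii) holds for $E\subseteq\Omega_j$, since $(X_{\Omega\setminus E},U)$ then contains every layer that $j$ received. In Lemma 2(iii), $p_{<d}\,\epsilon$ is replaced by the expected normalized length of the layers in $U$ that Eve lacks. This equals $\epsilon\sum_i\omega_i\pi_i(1-\theta_i)^2$.

The proof of Proposition 1 now applies with $k=2$ and $d=1$. The mass of $\mu$ is at most $\sum_t\beta_t$, whose mean is $2n\sum_i\omega_i\pi_i\theta_i(1-\theta_i)$. This gives the stated bound.

### B. Lower Bound

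Following [1], treat layer $i$ as an erasure channel, with erasure probabilities $\theta_i$ for the receivers and $\epsilon\pi_i$ for Eve. Discard layers with $\pi_i=0$. On each other layer, perform the reconciliation of Proposition 3(ii) with design value $\alpha\pi_i$, where $\alpha\sim\nu$.

The layers carry independent inputs, so their hidden dimensions add once all states are fixed. Each of these dimensions concentrates as before. Moreover,
$$
\varphi_2(\epsilon\pi_i;\alpha\pi_i)=\pi_i\,\varphi_2(\epsilon;\alpha).
$$
One privacy amplification step on the combined raw key therefore achieves the bound. ∎

## VIII. Discussion, Open Questions and Future Directions

We have not determined $\mathcal R_m$ for finite $m\ge4$, or $\mathcal R_\infty$ when $1/(1-\delta)$ is not an integer. In these cases our results are inner and outer bounds, and they fix the largest area only within a factor of two. Our batches compress all their blocks by the same factor. Allowing different factors is a natural next step.

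The tensor code needs $h^{b-1}$ symbols per packet, with $h$ large. Theorem 3 shows that linear combinations of whole packets cannot replace it, but says nothing about how much splitting is necessary. For one-bit packets, we do not know whether nonlinear protocols can achieve the same profiles.

Finally, Theorem 5 lets Eve's state law vary along a line segment. It remains open to treat an arbitrary unknown state law, and to find the corresponding trade-off for the Gaussian channel of [1].

## Appendix: Some Proofs

*Proof of Lemma 1.* Fix values of $S$ and $D$. The packets, and hence every $Y_j$, are then functions of $Q_0$. The transcript takes the fixed value exactly when each terminal's messages agree with it, given the fixed earlier messages. The conditional law of the private randomness therefore has the form
$$
\psi_0(q_0)\prod_{j=1}^k\psi_j\big(q_j,y_j(q_0)\big).
$$
Given also $Y_j$, the variable $Q_j$ is independent of $Q_0$, and hence of $K$. By Fano's inequality,
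$$
H(K\mid Y_j,D,S)=H(K\mid Q_j,Y_j,D,S)\le H(K\mid K_j)\le1+\eta n\ell .
$$
Divide by $\ell\ge1$. ∎

*Proof of Lemma 5.* Regard $F(\epsilon)=\gamma\varphi_\gamma(\epsilon;\nu)$ as a function on $(0,\infty)$. It is nondecreasing, $F(\epsilon)/\epsilon^\gamma$ is nonincreasing, and
$$
\int_0^\infty F(\epsilon)\frac{d\epsilon}{\epsilon^2}=\frac\gamma{\gamma-1}.
$$
Suppose that $F(\epsilon)\ge c\epsilon$ on $[\epsilon_0,\epsilon_1]$. Then $F(\epsilon)\ge c\epsilon_0(\epsilon/\epsilon_0)^\gamma$ below $\epsilon_0$, and $F(\epsilon)\ge c\epsilon_1$ above $\epsilon_1$. Integrating gives
$$
c\Big(\frac1{\gamma-1}+\lambda+1\Big)\le\frac\gamma{\gamma-1},
$$
which is the upper bound.

For equality, let $c=1/(1+(1-1/\gamma)\lambda)$. Let $\nu$ have an atom of mass $c(1-1/\gamma)$ at $\epsilon_0$, density $c(1-1/\gamma)/\alpha$ on $(\epsilon_0,\epsilon_1)$, and an atom of mass $c/\gamma$ at $\epsilon_1$. Its total mass is $1$. For $\epsilon\in[\epsilon_0,\epsilon_1]$,
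$$
\frac{F(\epsilon)}c=\Big(1-\frac1\gamma\Big)\Big(\epsilon+\epsilon^\gamma\int_\epsilon^{\epsilon_1}\alpha^{-\gamma}d\alpha\Big)+\frac1\gamma\epsilon^\gamma\epsilon_1^{1-\gamma}=\epsilon .
$$
∎
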